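\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem*{define}{Definition}
\newtheorem{propos}{Proposition}
\newtheorem{assume}{Assumption}
\newtheorem{result}{Result}
\newtheorem{lemm}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\Ind}{\mathbf{1}}

\begin{document}

\title{\Large From Neutral to Evolutionary Stability of Status Preferences in Anti-Coordination Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the model of Staab (2023), individuals take fair gambles and use the resulting consumption differences to assign roles in an anti-coordination game. His main result is the existence of neutrally stable status preferences. This paper obtains evolutionary stability under the same assumptions on fitness. Status preferences with an arbitrarily small taste for imitation earn strictly more than every sufficiently rare mutant who behaves differently, and one invasion barrier serves for all mutants. Without this taste, even neutral stability can fail. The paper also explains when hierarchy is selected. If consumption and the social good are strict complements, every neutrally stable fixed strategy with a continuous lottery gives the leading role to the richer player almost surely. All such lotteries are characterised.
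\end{abstract}

\section{Introduction}

A concern for rank can make risk-averse people gamble. This is well understood when status enters utility by assumption, as in \citet{robson92}, \citet{becker05} and \citet{ray12}. \citet{staab23} proposes an evolutionary origin for the concern itself.\footnote{All references to this work are to its revised arXiv version.} Identical individuals must repeatedly settle who leads and who follows. Gambles make them distinguishable, and relative consumption then settles the matter. His main result (Proposition 2) is the existence of a neutrally stable type. The type he constructs cares about rank and leads exactly when it is the richer of the two players.

That analysis leaves two things unexplained. The first is why selection would remove mutants. In equilibrium, fitness is linear over the range of consumption, so many lotteries do equally well, and residents offset whatever a small group of cautious mutants does. Staab argues that stronger notions of stability therefore run into existence problems. The second is why roles should follow rank. He regards reversed and egalitarian conventions as stable too, in parallel with the findings of \citet{herold20} for finitely many costless labels.

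This paper addresses both points. Its starting observation is that residents who offset a mutant may vacate the consumption levels the mutant uses. Mutants can then recognise each other at no cost, which gives them a `secret handshake' in the sense of \citet{robson90}. They can use it to hand the leading role to whoever gains more from it (Proposition \ref{p:norm}). If the gain from leading falls with consumption, this defeats the type in Staab's proof.

The main result (Proposition \ref{p:main}) shows that an arbitrarily small taste for copying the lottery of one's opponent closes this opening and makes stability strict. For every fitness function satisfying Staab's assumptions, the resulting type has a unique equilibrium when alone, which is the status equilibrium. Below an invasion barrier that does not depend on the mutant, it earns strictly more than any mutant who does not reproduce this equilibrium. Mutants may have any preferences and use any fair and bounded lottery with finite expected fitness.

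When the gain from leading has a positive derivative in consumption, more can be said (Proposition \ref{p:fixed}). The status equilibrium is then an evolutionarily stable strategy in the classical sense, so residents need not react to mutants at all. Moreover, among strategies with a continuous lottery, every convention other than the hierarchy can be invaded, including every intransitive one. The stable continuous lotteries form an explicit family, and only one of them remains if roles are also assigned at consumption levels that nobody holds.

The equilibrium distribution itself is that of \citet{ray12}, and the stability concept for preferences comes from \citet{alger13}. That contests tend to be settled in favour of the party with more to gain is familiar from the war of attrition \citep{hammerstein82}. \citet{huang22} derive hierarchies as fitness-maximising structures, taking a ranking of identities as given. The evolution of conformism is studied by \citet{rozzi25} and \citet{pin26}, through cognitive costs and misspecified beliefs respectively. Neither is present here.

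Section \ref{s:model} sets out the model and Section \ref{s:results} states the results. Section \ref{s:discuss} discusses their scope. Proofs are in Appendix \ref{a:proofs}, and two complementary results are in Appendix \ref{a:add}.

\section{The Model}\label{s:model}

The model is Staab's. A unit mass of individuals each hold an endowment $c_0>0$. An individual with consumption $c$ and social good $s$ has fitness $f(c,s)$, where $f:(0,\infty)\times[0,\infty)\to\R$. The following assumptions hold throughout.

\begin{assume}\label{as:1}
$f$ is continuous. In each argument it is twice differentiable, strictly increasing and strictly concave.
\end{assume}

\begin{assume}\label{as:2}
For every $s$, we have $f(c,s)\to-\infty$ and $\partial f/\partial c\to\infty$ as $c\to0$, and $\partial f/\partial c\to0$ as $c\to\infty$.
\end{assume}

\begin{define}[Lottery]
A lottery is a Borel probability measure $\mu$ over final consumption in $(0,\infty)$ with bounded support, mean $c_0$, and $\int f(x,0)\,d\mu(x)>-\infty$. The set of all lotteries is $\Lo$.
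\end{define}

We write $\mu(x)$ for the distribution function and $\mu\{x\}$ for the mass at $x$. A lottery is \emph{continuous} if it has no mass points.

\medskip
\noindent\textbf{Stage game.} Once lotteries are realised, individuals are matched at random, observe both consumption levels, and choose $h$ or $d$. If the actions differ, the $h$-player receives $\overline s$ and the $d$-player $\underline s$, with $\overline s>\underline s>0$. Otherwise both receive $0$. Let $f_0$, $f_d$, $f_h$ denote $f(\cdot,0)$, $f(\cdot,\underline s)$, $f(\cdot,\overline s)$, and put
\[
a=f_h-f_0,\qquad b=f_d-f_0,\qquad \Delta=f_h-f_d .
\]
Thus $\Delta(x)>0$ is the \emph{gain from leading} at consumption $x$. The goods are \emph{complements} if $\Delta'>0$ everywhere and \emph{substitutes} if $\Delta'<0$ everywhere. Concavity in $s$ gives
\begin{equation}\label{e:k}
\Delta<a\le kb,\qquad\text{where } k=\overline s/\underline s .
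\end{equation}
A player at $x$ who chooses $h$ with probability $p$, against an opponent who does so with probability $p'$, has expected fitness
\[
g(x;p,p')=f_0(x)+a(x)\,p(1-p')+b(x)(1-p)p'.
\]
She is indifferent if $p'=q(x)$, where $q=a/(a+b)$. She then obtains $w(x)$, where $w=f_0+ab/(a+b)<f_d$. Against any other $p'$ her best response yields more.

\medskip
\noindent\textbf{Meta game.} A strategy $\theta=(\mu,\phi)$ consists of a lottery and a Borel function $\phi$, where $\phi(x,y)$ is the probability of $h$ at own consumption $x$ against an opponent at $y$. The set of strategies is $\Theta$. The fitness of $\theta$ against $\theta'=(\nu,\psi)$ is
\[
\pi(\theta,\theta')=\iint g\bigl(x;\phi(x,y),\psi(y,x)\bigr)\,d\mu(x)\,d\nu(y).
\]
We call $\phi$ a \emph{norm} if $\{\phi(x,y),\phi(y,x)\}=\{0,1\}$ for all $x\ne y$ and $\phi(x,x)=q(x)$. A norm need not be transitive. The \emph{hierarchy} $\phi^*$ is the norm with $\phi^*(x,y)=1$ for $x>y$.

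\medskip
\noindent\textbf{Types.} A type $\tau$ is any function $u_\tau:\Theta\times\Theta\to\R$. Types are unobservable. In the configuration $(\tau,\tau',\epsilon)$, a share $\epsilon$ has the mutant type $\tau'$ and the rest have the resident type $\tau$.

\medskip
\noindent\textbf{Equilibrium \& stability.} A pair $(\theta,\theta')$ is an \emph{equilibrium} of this configuration if $\theta$ maximises $(1-\epsilon)u_\tau(\cdot,\theta)+\epsilon u_\tau(\cdot,\theta')$ and $\theta'$ maximises $(1-\epsilon)u_{\tau'}(\cdot,\theta)+\epsilon u_{\tau'}(\cdot,\theta')$. An equilibrium of the \emph{pure population} is a $\theta$ that maximises $u_\tau(\cdot,\theta)$. The residents' fitness advantage is
\[
\Omega_\epsilon(\theta,\theta')=(1-\epsilon)\bigl[\pi(\theta,\theta)-\pi(\theta',\theta)\bigr]+\epsilon\bigl[\pi(\theta,\theta')-\pi(\theta',\theta')\bigr].
\]
Strategies $(\mu,\phi)$ and $(\nu,\psi)$ are \emph{equivalent} if $\nu=\mu$ and $\psi=\phi$ holds $\mu\otimes\mu$-almost everywhere.

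\begin{define}[Stability]
A type $\tau$ is \textbf{neutrally stable} if for every $\tau'$ there is $\overline\epsilon>0$ such that $\Omega_\epsilon(\theta,\theta')\ge0$ for all $\epsilon\in(0,\overline\epsilon)$ and all equilibria $(\theta,\theta')$ of $(\tau,\tau',\epsilon)$. A strategy $\theta$ is neutrally stable if for every $\theta'$ there is $\overline\epsilon>0$ such that $\Omega_\epsilon(\theta,\theta')\ge0$ for all $\epsilon\in(0,\overline\epsilon)$. Either is \textbf{evolutionarily stable} if, in addition, equality occurs only when $\theta$ and $\theta'$ are equivalent. Stability is \textbf{uniform} if $\overline\epsilon$ does not depend on the mutant.
\end{define}

Neutral stability of a type is exactly Staab's notion. The exemption of equivalent behaviour from the strict inequality is in the spirit of \citet{alger13}. It cannot be avoided, since the mutant $2u_\tau$ has the same best responses as the resident.

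\section{Results}\label{s:results}

We first ask which norms survive when residents choose lotteries to maximise fitness under the norm. We then classify stable fixed strategies with continuous lotteries. Finally, we construct a type that is evolutionarily stable for every $f$.

\subsection{Stability \& the assignment of roles}

For a norm $\phi$, let $\Pi_\phi(\mu,\nu)=\pi((\mu,\phi),(\nu,\phi))$. The \emph{follower} of $\phi$ is the type with utility
\[
u\bigl((\mu,\hat\phi),(\nu,\psi)\bigr)=\Pi_\phi(\mu,\nu)-\Ind\{\hat\phi\ne\phi\}.
\]
It always obeys the norm and chooses the best lottery on the premise that others do too.

\begin{propos}\label{p:norm}
Suppose $(\mu,\phi)$ is an equilibrium of a pure population of followers of the norm $\phi$, with $\mu$ continuous. Then the follower is not evolutionarily stable. It is neutrally stable only if $\phi(x,y)=1$ for $\mu\otimes\mu$-almost all $(x,y)$ with $\Delta(x)>\Delta(y)$.
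\end{propos}

The mutant in the proof takes over a small set of consumption levels with mean $c_0$. Residents withdraw from this set, so the aggregate distribution is unchanged. Mutants obey the norm towards outsiders and correct it among themselves.

\subsection{Stability \& the choice of lottery}

Write $\Pi=\Pi_{\phi^*}$ and $v(x,r)=rf_h(x)+(1-r)f_d(x)$. Under the hierarchy, fitness at $x$ against a consumption distribution $G$ is
\begin{equation}\label{e:F}
F_G(x)=v\bigl(x,G(x)\bigr)-G\{x\}\bigl(f_h(x)-w(x)\bigr),
\end{equation}
and $\Pi(\mu,G)=\int F_G\,d\mu$. For continuous $G$ this is Staab's utility over consumption and rank. At mass points, \eqref{e:F} uses the actual fitness from a tie where he uses an intermediate rank.

Let $\ell$ be a line (an affine function) with positive slope that meets $f_d$. Let $\alpha$ be the largest solution of $\ell=f_d$. For $r\in(0,1]$, the function $v(\cdot,r)-\ell$ is strictly concave, positive at $\alpha$, and tends to $-\infty$ as $x\to\infty$. It therefore has exactly one zero $x_\ell(r)>\alpha$. With $\beta=x_\ell(1)$, the formula
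\[
G_\ell(x)=\frac{\ell(x)-f_d(x)}{\Delta(x)},\qquad x\in[\alpha,\beta],
\]
defines a continuous increasing bijection onto $[0,1]$ with inverse $x_\ell$. It is thus a distribution function, and $F_{G_\ell}=\ell$ on its support. The next lemma is essentially due to \citet{ray12}. A proof is included because of the treatment of ties.

\begin{lemm}\label{l:star}
Exactly one tangent $\ell^*$ to $f_d$ gives a distribution $G^*=G_{\ell^*}$ with mean $c_0$. A lottery $\mu$ maximises $\Pi(\cdot,\mu)$ if and only if $\mu=G^*$.
\end{lemm}

We call $\theta^*=(G^*,\phi^*)$ the \emph{status equilibrium}. By Proposition \ref{p:norm}, the follower of $\phi^*$ is not neutrally stable unless $\Delta$ is non-decreasing on the support of $G^*$. Only continuous distributions occur in that argument, so it applies equally to the type in Staab's proof.

\begin{propos}\label{p:fixed}
Suppose the goods are complements. For a continuous lottery $\mu$, the following are equivalent:
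\begin{itemize}
\item[(i)] $(\mu,\phi)$ is a neutrally stable strategy for some $\phi$;
\item[(ii)] $(\mu,\phi)$ is a uniformly evolutionarily stable strategy for some $\phi$;
\item[(iii)] $\mu=G_\ell$ for a line $\ell$ with positive slope that meets $f_d$ and lies strictly above $w$.
\end{itemize}
Any $\phi$ in (i) equals $\phi^*$ $\mu\otimes\mu$-almost everywhere, and if it is a norm then $\mu=G^*$. The strategy $\theta^*$ is uniformly evolutionarily stable.
\end{propos}

No monotonicity or continuity of $\phi$ is assumed. Both are consequences of stability. Since fitness is linear on the support, a mutant who reweights the lottery is judged by second-order effects alone. These force nearby consumption levels to be treated alike by distant opponents, and force the richer of two neighbours to lead. Concavity of fitness then joins the local hierarchies into one. Lines other than the tangent arise only if residents punish unused consumption levels through miscoordination.

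\subsection{Status preferences \& imitation}

Outside the case of complements, a neutrally stable strategy with a continuous lottery need not exist (Result \ref{r:none}). A general construction therefore lets residents react. For lotteries $\mu$ and $\nu$, define
\[
\delta(\mu,\nu)=\min\{\delta\in[0,1]:\ \mu\ge(1-\delta)\nu\text{ as measures}\}.
\]
An individual can produce $\mu$ by copying $\nu$ with probability $1-\delta(\mu,\nu)$ and otherwise using a lottery of her own. Let $\chi(\delta)=1-\sqrt{1-\delta^2}$. This function is increasing and strictly convex, with $\chi(0)=\chi'(0)=0$, $\chi(1)=1$, and $\chi'(\delta)\to\infty$ as $\delta\to1$. The type $\tau_\kappa$ has utility
\begin{equation}\label{e:u}
u_\kappa\bigl((\mu,\phi),(\nu,\psi)\bigr)=\int F_\nu\,d\mu-\kappa\,\chi\bigl(\delta(\mu,\nu)\bigr)-\Ind\{\phi\ne\phi^*\}.
\end{equation}
So $\tau_0$ is the follower of the hierarchy, and $|u_\kappa-u_0|\le\kappa$.

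\begin{propos}\label{p:main}
Let $f$ satisfy Assumptions \ref{as:1} and \ref{as:2}, and let $c_0>0$ and $\kappa>0$.
\begin{itemize}
\item[(i)] The unique equilibrium of a pure population of type $\tau_\kappa$ is $\theta^*$.
\item[(ii)] The type $\tau_\kappa$ is uniformly evolutionarily stable. More precisely, there is $\overline\epsilon>0$ such that for every type $\tau'$, every $\epsilon\in(0,\overline\epsilon)$ and every equilibrium $(\theta,\theta')$ of $(\tau_\kappa,\tau',\epsilon)$, either $\Omega_\epsilon(\theta,\theta')>0$ or both strategies are equivalent to $\theta^*$.
\item[(iii)] For every strategy $\theta'$ and every $\epsilon\in(0,1)$, some $\theta$ maximises $(1-\epsilon)u_\kappa(\cdot,\theta)+\epsilon u_\kappa(\cdot,\theta')$.
\end{itemize}
\end{propos}

Part (iii) matters because payoffs are discontinuous, so a statement about all equilibria could be empty. It shows that every mutant strategy occurs in an equilibrium, for instance when it is dominant for the mutant.

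Imitation plays two roles in (ii). A resident who likes to copy departs from the mutant's lottery only for a material gain. Hence a difference in lotteries puts the mutant strictly behind. Copying also places residents at the mutant's consumption levels, which spoils the secret handshake. Since $\chi$ is steep near $1$, residents copy very little only if the mutant's lottery is so poor that the handshake cannot make up for it.

\section{Discussion}\label{s:discuss}

\noindent\textbf{Preferences \& fixed strategies.} Whether residents must react to mutants depends on the technology. With complements, the fixed strategy $\theta^*$ already repels every sufficiently rare mutant who behaves differently. With substitutes, the hierarchy fails both as part of a fixed strategy with a continuous lottery and as a norm whose followers re-optimise. It is nonetheless evolutionarily stable as the behaviour of $\tau_\kappa$. The barrier in Proposition \ref{p:main} depends on $\kappa$ and on the primitives. All stability notions here are static, and no claim is made about convergence of a dynamic.

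\medskip
\noindent\textbf{Labels \& hierarchy.} The labels of \citet{herold20} do not affect payoffs. Consumption affects the value of a role, and this is what selects among conventions in Propositions \ref{p:norm} and \ref{p:fixed}. These two results concern continuous lotteries, which are the only ones that can avoid miscoordination entirely. They do not classify lotteries with mass points, and they do not select a norm when $\Delta$ is constant. Proposition \ref{p:main} is an existence result and does not exclude other stable types.

\appendix

\section{Proofs}\label{a:proofs}

We begin with two auxiliary facts. The first is the usual supporting-line argument for fair gambles.

\begin{lemm}\label{l:line}
Let $W$ be Borel with $f_0\le W\le f_h$. A lottery $\mu$ maximises $\int W d\mu$ over $\Lo$ if and only if some line $\ell\ge W$ equals $W$ $\mu$-almost everywhere.
\end{lemm}

\begin{proof}
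Sufficiency holds because every lottery gives $\ell$ the integral $\ell(c_0)$. Conversely, let $\hat W(c)$ be the supremum of the integral of $W$ over finitely supported distributions with mean $c$. It is concave and $W\le\hat W\le f_h$. Let $\ell$ support $\hat W$ at $c_0$. Then $\ell\ge W$ and $\int W d\mu\ge\hat W(c_0)=\int\ell\,d\mu$.
\end{proof}

\begin{lemm}\label{l:bounds}
There are $0<\lambda_1<\lambda_2$ and a compact interval $J\subset(0,\infty)$, depending only on the primitives, with the following properties. Let $G$ and $\xi$ be distributions on $(0,\infty)$ with finite means. Let $\ell$ be a line with slope $\lambda$ such that $\ell\ge F_G$, with equality $\xi$-almost everywhere. Then:
\begin{itemize}
\item[(a)] $\ell(x)\ge v(x,G(x))$ and $\ell(x)-F_G(x)\ge G\{x\}\Delta(x)$ for all $x$;
\item[(b)] if both means are at most $c_0$ then $\lambda>\lambda_1$, and if the mean of $\xi$ is at least $c_0$ then $\lambda<\lambda_2$.
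\end{itemize}
Moreover, every line $\ell\ge f_d$ with slope in $[\lambda_1,\lambda_2]$ satisfies $\ell\ge f_h+1$ outside $J$.
\end{lemm}

\begin{proof}
For (a), approach $x$ from the right through points without mass, and then use \eqref{e:F} and $w<f_d$. In particular $\ell\ge f_d$, so $\lambda\ge0$.

Let $\bar c$ be the mean of $\xi$. Jensen's inequality gives $\ell(\bar c)\le f_h(\bar c)$. Since $\Delta(x)/x\to0$ as $x\to\infty$, we can fix $X>c_0$ with $\gamma=f_h(X)-c_0\Delta(X)/X-f_h(c_0)>0$. If both means are at most $c_0$, then $G(X)\ge1-c_0/X$, and (a) yields $\lambda X\ge\ell(X)-\ell(\bar c)\ge\gamma$. Take $\lambda_1=\gamma/(2X)$. Next, $\ell(x)\ge f_d(c_0/2)+\lambda(x-c_0/2)$ for all $x$. Choose $\lambda_2>\lambda_1$ so that for $\lambda\ge\lambda_2$ the right side exceeds $f_h$ on $[c_0,\infty)$. Such a slope forces $\bar c<c_0$. The final claim follows from the same lower bound on $\ell$ and Assumption \ref{as:2}.
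\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{p:norm}}]
By Lemma \ref{l:line}, every lottery that is absolutely continuous with respect to $\mu$ maximises $\Pi_\phi(\cdot,\mu)$. Fix $n\ge3$. By Lyapunov's theorem, the range of an atomless finite-dimensional vector measure is convex. Applying it repeatedly to $(\mu,x\,d\mu)$ partitions $(0,\infty)$ into sets $B_1,\dots,B_n$, each with mass $1/n$ and conditional mean $c_0$. Take $B=B_i\cup B_j$ and $\epsilon=\mu(B)\le2/n$. Let $\nu$ and $\mu_1$ be $\mu$ conditioned on $B$ and on its complement.

Give the mutant constant utility. Since $(1-\epsilon)\mu_1+\epsilon\nu=\mu$, the pair $((\mu_1,\phi),(\nu,\psi))$ is an equilibrium for every $\psi$. For $\psi=\phi$, both types earn $\Pi_\phi(\mu,\mu)$ although $\nu\ne\mu_1$. As $n$ is arbitrary, the follower is not evolutionarily stable.

Now suppose $E=\{(x,y):\Delta(x)>\Delta(y),\ \phi(x,y)=0\}$ has positive measure. Choose $i,j$ so that $E\cap B^2$ has positive measure. Let $\psi$ exchange the two roles on the pairs in $E\cap B^2$ and agree with $\phi$ otherwise. Residents are almost surely outside $B$, so only meetings between mutants change. Hence
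\[
\Omega_\epsilon=-\epsilon\iint_E\bigl(\Delta(x)-\Delta(y)\bigr)\,d\nu(x)\,d\nu(y)<0 .
\]
The same mutant type works for every $n$, so neutral stability fails.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l:star}}]
Let $\ell_\alpha$ be the tangent to $f_d$ at $\alpha$. If $\alpha<\alpha'$, then $\ell_{\alpha'}<\ell_\alpha$ on $[\alpha',\infty)$. Thus $x_{\ell_\alpha}(r)$ is strictly increasing in $\alpha$, and it is continuous in $\alpha$ by uniqueness of the zero. The mean $\int_0^1x_{\ell_\alpha}(r)\,dr$ inherits both properties. It exceeds $c_0$ at $\alpha=c_0$. For small $\alpha$,
\[
\ell_\alpha(c_0)\ge f_d(c_0/2)+f_d'(\alpha)c_0/2>f_h(c_0),
\]
so $\beta<c_0$. Exactly one tangent therefore gives mean $c_0$.

We have $F_{G^*}=\ell^*$ on the support, $F_{G^*}=f_d\le\ell^*$ below it, and $F_{G^*}=f_h<\ell^*$ above it. So $G^*$ maximises $\Pi(\cdot,G^*)$. Conversely, let $\mu$ maximise $\Pi(\cdot,\mu)$, with line $\ell$ from Lemma \ref{l:line}. By Lemma \ref{l:bounds}, $\mu$ is continuous, its support lies in $J$, and $\ell\ge f_d$. By continuity, $\ell(x)=v(x,\mu(x))$ on the whole support. At its lowest point $\alpha$ this reads $\ell(\alpha)=f_d(\alpha)$, so $\ell=\ell_\alpha$. The $r$-quantile of $\mu$ is then $x_\ell(r)$, and $\mu=G^*$.
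\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{p:fixed}}]
Clearly (ii) implies (i).

\medskip\noindent\textbf{Necessity.} Let $\theta=(\mu,\phi)$ be neutrally stable with $\mu$ continuous. Then $\theta$ is a best response to itself, and every best response $\theta'$ to $\theta$ satisfies
\begin{equation}\label{e:second}
\pi(\theta',\theta')\le\pi(\theta,\theta').
\end{equation}
Steps 1 to 4 use only that $\Delta'$ has a constant strict sign.

\medskip\noindent\emph{Step 1: players coordinate.} Let $W(x)=\int\max_p g(x;p,\phi(y,x))\,d\mu(y)$, so $w\le W\le f_h$. Since $\theta$ is a best response to itself, $\phi(x,y)$ attains this maximum almost everywhere and $\mu$ maximises $\int Wd\mu$. Lemma \ref{l:line} gives a line $\ell\ge W$ with equality $\mu$-almost everywhere. The support $K$ of $\mu$ is bounded and lies in $\{\ell\le f_h\}$, so it is a compact subset of $(0,\infty)$.

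For almost every pair, $(\phi(x,y),\phi(y,x))$ is a stage-game equilibrium, that is, $(1,0)$, $(0,1)$ or $(q(y),q(x))$. The last case is excluded as in \citet{selten80}. A mutant who keeps $\mu$ and switches to $\phi^*$ on the mixing pairs is a best response to $\theta$. Against itself it plays the unique best response on those pairs, while $\theta$ does not. By \eqref{e:second}, the mixing pairs are null. Hence, with $P=(\ell-f_d)/\Delta$,
\begin{equation}\label{e:score}
\int\phi(x,y)\,d\mu(y)=P(x)\qquad\text{for $\mu$-almost all }x .
\end{equation}
By continuity $0\le P\le1$ on $K$. Furthermore,
\begin{equation}\label{e:qc}
P(y)<\max\{P(x),P(z)\}\qquad\text{for }x<y<z\text{ in }K .
\end{equation}
Indeed, if $r$ is this maximum, the strictly concave function $v(\cdot,r)-\ell$ is non-negative at $x$ and $z$, and so is positive at $y$.

\medskip\noindent\emph{Step 2: a quadratic form.} Define the symmetric kernel and bilinear form
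\[
\Gamma(x,y)=\bigl(\phi(x,y)-\phi(y,x)\bigr)\bigl(\Delta(x)-\Delta(y)\bigr),\qquad
\langle\sigma,\rho\rangle=-\iint\Gamma\,d\sigma\,d\rho .
\]
On $K$, the difference quotient $D(x,y)=(\Delta(y)-\Delta(x))/(y-x)$ has constant sign and is bounded away from zero and infinity. In particular $\Gamma(x,y)=O(|x-y|)$.

Call a signed measure \emph{balanced} if its mass and first moment are zero. If $\sigma$ is balanced with bounded density with respect to $\mu$, then $\theta'=(\mu+t\sigma,\phi)$ is a best response to $\theta$ for small $t$. By \eqref{e:score} and $\phi(x,y)+\phi(y,x)=1$,
\[
\pi(\theta',\theta')-\pi(\theta,\theta')=t^2\iint\Delta(x)\phi(x,y)\,d\sigma(x)\,d\sigma(y)=-\tfrac{t^2}{4}\langle\sigma,\sigma\rangle .
\]
Thus $\langle\sigma,\sigma\rangle\ge0$.

We transfer this to finitely supported measures. Let $\mu_x^n$ be $\mu$ conditioned on the dyadic interval of length $2^{-n}$ containing $x$. By martingale convergence, $\iint\Gamma\,d\mu_x^n\,d\mu_y^n\to\Gamma(x,y)$ for almost all $(x,y)$. For $y=x$ this also holds, with limit $0$. Draw $X_1,X_2,\dots$ independently from $\mu$ and let $Z=\{X_1,X_2,\dots\}$. Almost surely:
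\begin{itemize}
\item the points are distinct and dense in $K$, and the empirical frequency of every interval converges to its mass;
\item for any two of them, the convergence above holds and $\phi$ prescribes opposite pure actions;
\item $\frac1n\sum_{i\le n}\phi(x,X_i)\to P(x)$ for every $x\in Z$.
\end{itemize}
Fix such a sample, and write $[x]$ for the unit mass at $x$. Let $d\zeta=(x-c_0)\,d\mu/\mathrm{Var}(\mu)$, which has mass $0$ and first moment $1$. If $\sigma=\sum_it_i[x_i]$ is a balanced finite sum with $x_i\in Z$, then $\sum_it_i\mu_{x_i}^n$ becomes balanced after subtracting a multiple of $\zeta$ that tends to zero. In the limit, $\langle\sigma,\sigma\rangle\ge0$. The Cauchy--Schwarz inequality therefore applies to such sums.

\medskip\noindent\emph{Step 3: distant opponents treat neighbours alike.} We claim that for every $\eta>0$ there is $\gamma\in(0,\eta)$ such that
\begin{equation}\label{e:alike}
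\phi(x,y)=\phi(x',y)\quad\text{for }x,x',y\in Z\text{ with }|x-x'|<\gamma,\ |x-y|\ge\eta .
\end{equation}
We may take $\eta$ so small that every interval of length $2\eta$ has mass at most $1/4$. Fix distinct $z_1,z_2\in Z$. For $x,x',y,z\in Z$ with $|x-x'|<\eta$ and $|y-x|,|z-x|\ge\eta$, consider the balanced measures
\[
\sigma=[x]-[x']-(x-x')\frac{[z_1]-[z_2]}{z_1-z_2},\qquad
\rho=\frac{[y]-[x]}{y-x}-\frac{[z]-[x]}{z-x}.
\]
Let $j(y)=\phi(x,y)-\phi(x',y)\in\{-1,0,1\}$. Then
\[
\Gamma(x,y)-\Gamma(x',y)=2j(y)\bigl(\Delta(x)-\Delta(y)\bigr)+O(|x-x'|).
\]
With constants that may depend on $\eta$ but not on $x,x',y,z$, we obtain $\langle\sigma,\sigma\rangle=O(|x-x'|)$, $\langle\rho,\rho\rangle=O(1)$, and
\[
\langle\sigma,\rho\rangle=2\bigl[j(y)D(x,y)-j(z)D(x,z)\bigr]+O(|x-x'|).
\]
By Cauchy--Schwarz the bracket is $O(|x-x'|^{1/2})$. If $j(y)\ne j(z)$, its absolute value is at least $\inf|D|>0$. So for small $|x-x'|$, $j$ is constant on $Z\setminus(x-\eta,x+\eta)$. If this constant were $\pm1$, averaging along the sample would give $|P(x)-P(x')|\ge3/4-1/4$. Uniform continuity of $P$ on $K$ rules this out for small $|x-x'|$, which proves \eqref{e:alike}.

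\medskip\noindent\emph{Step 4: neighbours are ordered by $\Delta$.} Given $x\in Z$, choose $z\in\{z_1,z_2\}$ with $|z-x|\ge|z_1-z_2|/2$. For $x'\in Z\setminus\{x\}$ close to $x$, put $t=(x'-x)/(z-x)$. The measure $\sigma=[x']-(1-t)[x]-t[z]$ is balanced, so
\[
0\le\tfrac12\langle\sigma,\sigma\rangle=(1-t)\Gamma(x,x')+t\bigl[\Gamma(x',z)-\Gamma(x,z)\bigr]+t^2\Gamma(x,z).
\]
By \eqref{e:alike}, the last two terms are $O(|x-x'|^2)$ uniformly in $x$. But $|\Gamma(x,x')|\ge|x-x'|\inf|D|$. Hence there is $\eta>0$ such that $\Gamma>0$ for all distinct points of $Z$ within distance $2\eta$. In each such pair, the player with the larger $\Delta$ leads.

\medskip\noindent\emph{Step 5: the local hierarchies join.} Now use $\Delta'>0$. Take $\eta$ from Step 4 and the corresponding $\gamma$ from Step 3. For $x<x'<x+\gamma$ in $Z$, the two steps give $\phi(x',y)-\phi(x,y)=\Ind\{x<y<x'\}$ for every other $y\in Z$. Averaging along the sample and using continuity,
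\begin{equation}\label{e:incr}
P(x')-P(x)=\mu(x')-\mu(x)\qquad\text{for }x,x'\in K\text{ with }|x-x'|<\gamma .
\end{equation}
Let $\alpha=\min K$ and $\beta=\max K$. As $\mu$ is continuous, $\alpha$ is not isolated in $K$. So \eqref{e:incr} gives points $x'\in K$ arbitrarily close to $\alpha$ with $P(x')>P(\alpha)$. For $\alpha<y<z$ in $K$, applying \eqref{e:qc} to $\alpha<x'<y$ gives $P(y)>P(\alpha)$. Applying it to $\alpha<y<z$ then gives $P(z)>P(y)$. Thus $P$ is strictly increasing on $K$.

By \eqref{e:incr}, $K$ then has no gap shorter than $\gamma$, so it is a finite union of intervals. The function $P(x)-\mu(x)$ is constant on each interval and rises strictly across each gap. It is non-negative at $\alpha$ and non-positive at $\beta$. Hence there are no gaps and $P(x)=\mu(x)$ on $[\alpha,\beta]$.

Integrating \eqref{e:score} over $x\le t$ now gives
\[
\tfrac12\mu(t)^2+\iint_{x\le t<y}\phi(x,y)\,d\mu(x)\,d\mu(y)=\tfrac12\mu(t)^2 .
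\]
Letting $t$ range over the rationals shows that $\phi=\phi^*$ almost everywhere. Also $\ell(\alpha)=f_d(\alpha)$ and $\ell(\beta)=f_h(\beta)$. So $\ell$ has positive slope, $\alpha$ is the largest zero of the convex function $\ell-f_d$, and $\mu=G_\ell$. If $\phi$ is a norm, then $\ell\ge W\ge f_d$ everywhere, so $\ell$ is a tangent and $\mu=G^*$.

\medskip\noindent\emph{Step 6: $\ell>w$.} We know $\ell\ge W\ge w$. Suppose $\ell(z)=w(z)$. Then $z\notin K$, and $\phi(y,z)=q(z)$ for almost all $y$. Put $\sigma=[z]-\mu-(z-c_0)\zeta$. For small $t>0$, $\nu=\mu+t\sigma$ is a lottery and $\theta'=(\nu,\phi^*)$ is a best response to $\theta$. Since $\phi^*$ is a best response to itself in every stage game, $\pi(\theta,\theta')\le\Pi(\mu,\nu)$. Therefore
\[
\pi(\theta',\theta')-\pi(\theta,\theta')\ge t\int F_\nu\,d\sigma=t\bigl(F_\mu(z)-\ell(z)\bigr)+O(t^2).
\]
As $F_\mu(z)\ge f_d(z)>w(z)$, this contradicts \eqref{e:second}. So (i) implies (iii).

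\medskip\noindent\textbf{Sufficiency.} Let $\mu=G_\ell$ be as in (iii). Residents play $\phi^*$ against opponents in $[\alpha,\beta]$. Against an opponent at any other $x$, they \emph{punish} by playing $h$ with probability $q(x)$. We treat the strategy $\theta^*$, which punishes nobody, at the same time. In both cases $F_\mu(x)\le\ell(x)$ at every unpunished $x$.

Let $\theta'=(\nu,\psi)$ be any mutant. As $\Delta$ increases, the joint fitness of two players at $x$ and $y$ is at most $f_d(x)+f_d(y)+\Delta(\max\{x,y\})$. Hence
\[
\pi(\theta',\theta')\le\overline\Pi(\nu):=\int f_d\,d\nu+\tfrac12\iint\Delta(\max\{x,y\})\,d\nu\,d\nu .
\]
Let $\sigma=\nu-\mu$ and $I=\int_0^\infty(\nu(t)-\mu(t))^2\Delta'(t)\,dt$. Since $\mu$ is continuous,
\[
\Pi(\mu,\nu)+\Pi(\nu,\mu)-\Pi(\mu,\mu)-\overline\Pi(\nu)=-\tfrac12\iint\Delta(\max\{x,y\})\,d\sigma\,d\sigma=\tfrac12I .
\]
For the last equality, take $X$ above both supports and write $\Delta(\max\{x,y\})=\Delta(X)-\int_0^X\Ind\{x\le t\}\Ind\{y\le t\}\Delta'(t)\,dt$. An identity of this kind also underlies stability in the war of attrition \citep{bishop78}.

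Let $U(x)$ be the fitness of a mutant at $x$ against a random resident. Let $\Lambda(x)$ be that resident's expected loss, relative to both playing $\phi^*$. Then $\Lambda\le\bar a:=\max_{[\alpha,\beta]}a$ and $\pi(\theta,\theta')=\Pi(\mu,\nu)-\int\Lambda\,d\nu$. Since $\pi(\theta,\theta)=\Pi(\mu,\mu)=\int\ell\,d\nu$, the two displays give
\[
\Omega_\epsilon\ge\int T\,d\nu+\tfrac\epsilon2I,\qquad T=(1-\epsilon)(\ell-U)+\epsilon(\ell-F_\mu-\Lambda).
\]
Choose a compact interval in $(0,\infty)$ outside which $\ell\ge f_h+1$. Then $\inf(\ell-w)>0$ and $\inf(\ell-f_h)>-\infty$. At a punished $x$ we have $U=w$, so
\[
T\ge(1-\epsilon)\inf(\ell-w)+\epsilon\bigl(\inf(\ell-f_h)-\bar a\bigr).
\]
At an unpunished $x$, let $\bar e(x)=\int|\psi(x,y)-\phi^*(x,y)|\,d\mu(y)$. Then $U\le F_\mu-b\bar e$ and $\Lambda\le\bar a\bar e$, so
\[
T\ge\ell-F_\mu+\bar e\bigl[(1-\epsilon)b-\epsilon\bar a\bigr].
\]
On the compact interval $b$ is bounded away from zero, and outside it $\ell-F_\mu\ge1$. Thus for all $\epsilon$ below a bound independent of $\theta'$, we have $T\ge0$, with strict inequality wherever $x$ is punished or $\bar e(x)>0$. So $\Omega_\epsilon\ge0$. Equality requires $I=0$, that is $\nu=\mu$, and then $\bar e=0$ almost everywhere. This proves (ii) and the claim about $\theta^*$.
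\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{p:main}}]
Residents always choose $\phi^*$. Let them use $\mu$ while mutants play $(\nu,\psi)$, and put $G=(1-\epsilon)\mu+\epsilon\nu$. The residents' equilibrium condition is that $\hat\mu=\mu$ maximises
\begin{equation}\label{e:obj}
\int F_G\,d\hat\mu-\kappa(1-\epsilon)\chi\bigl(\delta(\hat\mu,\mu)\bigr)-\kappa\epsilon\,\chi\bigl(\delta(\hat\mu,\nu)\bigr).
\end{equation}

\medskip\noindent\emph{Step 1: the residents' lottery, and part (i).} Suppose this condition holds. Write $\delta=\delta(\mu,\nu)$ and
\[
\mu=(1-\delta)\nu+\delta\xi ,
\]
where $\xi\in\Lo$, and $\xi=\mu$ if $\delta=0$. Any $\hat\mu\ge(1-t)\mu$ has $\chi(\delta(\hat\mu,\mu))\le\chi(t)=o(t)$.

If $\delta>0$, replace $\xi$ by $(1-t)\xi+t\hat\xi$ for any $\hat\xi\in\Lo$. This does not raise $\delta(\cdot,\nu)$, so $t\delta\int F_G\,d(\hat\xi-\xi)\le o(t)$. If $\delta=0$, the deviation $(1-t)\mu+t\hat\xi$ gives $t\int F_G\,d(\hat\xi-\xi)\le o(t)$. In both cases $\xi$ maximises $\int F_G\,d\xi$. In particular, $\delta=0$ implies $\mu=\nu=G^*$ by Lemma \ref{l:star}. This argument covers the pure population. Conversely, $G^*$ maximises every term of \eqref{e:obj} when $\mu=\nu=G^*$. Part (i) follows.

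From now on $\epsilon>0$. Lemma \ref{l:line} gives a line $\ell\ge F_G$ with equality $\xi$-almost everywhere. By Lemma \ref{l:bounds}, $\ell\ge f_h+1$ outside $J$, so $\xi$ is supported in $J$. Any mass point of $\xi$ would be one of $G$, so part (a) of that lemma shows that $\xi$ is continuous. Define the mutant's shortfall
\[
S=\int(\ell-F_G)\,d\nu\ge0,\qquad\text{so that}\qquad\int F_G\,d(\mu-\nu)=\delta S .
\]
The deviation $\hat\mu=(1-t)\mu+t\nu$ has $\delta(\hat\mu,\nu)\le(1-t)\delta$. Hence
\[
\kappa\epsilon\bigl[\chi(\delta)-\chi((1-t)\delta)\bigr]\le t\delta S+o(t).
\]
Letting $t\to0$ shows that $\delta<1$ and
\begin{equation}\label{e:S}
S\ge\kappa\epsilon\,\chi'(\delta).
\end{equation}

\medskip\noindent\emph{Step 2: departures from the hierarchy.} If $\psi=\phi^*$, then $\Omega_\epsilon=\delta S$. We compute the correction for general $\psi$.

For $x\ne y$, let $e=e(x,y)=|\psi(x,y)-\phi^*(x,y)|$ and $e'=e(y,x)$. Let $(A,A')=(A(x,y),A'(x,y))$ equal $(a(x),b(x))$ if $x>y$ and $(b(x),a(x))$ if $x<y$. Consider the loss of the player at $x$ relative to hierarchical play. It is $Ae$ for a mutant facing a resident, $Ae'$ for a resident facing a mutant, and $A(e+e'-ee')-A'ee'$ for a mutant facing a mutant. Substituting $\mu=(1-\delta)\nu+\delta\xi$ gives
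\[
\Omega_\epsilon=\delta S+R_0+\delta R_\xi+R_\nu ,
\]
where $R_0$ collects the ties and
\begin{align*}
R_\xi&=\iint_{x\ne y} e\,\bigl[(1-\epsilon)A(x,y)-\epsilon A(y,x)\bigr]\,d\nu(x)\,d\xi(y),\\
R_\nu&=\iint_{x\ne y}\bigl[(1-\epsilon)(1-\delta)Ae+\epsilon\delta Ae'+\epsilon Ae(1-e')-\epsilon A'ee'\bigr]\,d\nu(x)\,d\nu(y).
\end{align*}

Ties occur only at mass points $z$ of $\nu$, where $\mu\{z\}=(1-\delta)\nu\{z\}$. At such a point, $g(z;q+t,q+t')=w-\Delta t'-(a+b)tt'$. With $t_z=\psi(z,z)-q(z)$ and all functions evaluated at $z$,
\[
R_0=\epsilon\sum_z\nu\{z\}^2\bigl[\delta\Delta t_z+(a+b)t_z^2\bigr]\ge-\frac\delta4\sum_z\epsilon\,\nu\{z\}^2\Delta\ge-\frac{\delta S}4 .
\]
The first inequality minimises the quadratic and uses $\delta\Delta\le a+b$. The second uses Lemma \ref{l:bounds}(a) and $G\{z\}\ge\epsilon\nu\{z\}$.

Let $\bar a=\max_Ja$ and restrict $\epsilon$ so that
\begin{equation}\label{e:eps}
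\epsilon\le\tfrac1{32},\qquad 8k\epsilon\le1,\qquad\epsilon\bar a\le\min\Bigl\{\tfrac14,\ \tfrac12\min_Jb\Bigr\}.
\end{equation}
The integrand of $R_\xi$ is then non-negative for $x\in J$ and at least $-1/4$ otherwise. Since $\ell-F_G\ge1$ outside $J$, the $\nu$-mass outside $J$ is at most $S$. So $R_\xi\ge-S/4$.

In $R_\nu$, split $1-\epsilon$ as $(1-2\epsilon)+\epsilon$, use $e,e'\ge ee'$, and drop the term $\epsilon Ae(1-e')$. Altogether,
\begin{equation}\label{e:key}
\Omega_\epsilon\ge\frac{\delta S}2+\iint_{x\ne y}\bigl[(1-2\epsilon)(1-\delta)Ae+\epsilon(A-A')ee'\bigr]\,d\nu\,d\nu .
\end{equation}
Here $A-A'$ equals $\Delta(x)$ if $x>y$ and $-\Delta(x)$ if $x<y$.

\medskip\noindent\emph{Step 3: part (ii).}

\smallskip\noindent\textbf{Case} $1-\delta\ge4k\epsilon$: By \eqref{e:k} and $A\ge b(x)$, the integrand in \eqref{e:key} is at least $k\epsilon\,b(x)e\ge0$. If $\delta>0$, then $S>0$ by \eqref{e:S}, so $\Omega_\epsilon>0$. If $\delta=0$, then $\mu=\nu=G^*$, and $\Omega_\epsilon>0$ unless $e=0$ almost everywhere. In that event both strategies are equivalent to $\theta^*$ and $\Omega_\epsilon=0$.

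\smallskip\noindent\textbf{Case} $1-\delta<4k\epsilon$: Now $\delta>1/2$, and the integral in \eqref{e:key} is at least
\[
-\epsilon\int\Delta(x)\bigl(1-\nu(x)\bigr)\,d\nu(x).
\]
For $x\ge\min J$, Markov's inequality bounds this integrand by $C=\sup_{x\ge\min J}c_0\Delta(x)/x<\infty$. For $x<\min J$, we have $1-G(x)\ge(1-\epsilon)\delta\ge1/4$, since $\xi$ is supported in $J$. Hence
\[
\ell(x)-F_G(x)\ge\ell(x)-f_h(x)+\bigl(1-G(x)\bigr)\Delta(x)\ge\Delta(x)/4 .
\]
The integral in \eqref{e:key} is therefore at least $-\epsilon(C+4S)$. By \eqref{e:eps} and \eqref{e:S},
\[
\Omega_\epsilon\ge\frac S8-\epsilon C\ge\epsilon\Bigl[\frac\kappa8\,\chi'(1-4k\epsilon)-C\Bigr].
\]
This is positive for all small $\epsilon$. Neither this requirement nor \eqref{e:eps} involves the mutant, which proves (ii).

\medskip\noindent\emph{Step 4: part (iii).} If $\nu=G^*$, take $\mu=G^*$. Suppose $\nu\ne G^*$. We build the residents' own lottery $\xi$ by a reflection of Skorokhod type.

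For $\lambda\in[\lambda_1,\lambda_2]$ and $m\in[0,1-\epsilon]$, let $\ell$ be the lowest line of slope $\lambda$ above $x\mapsto v(x,(1-m)\nu(x))$. This function is upper semicontinuous and lies between $f_d$ and $f_h$. By Assumption \ref{as:2} the line exists and touches it, and by Lemma \ref{l:bounds} the contact points lie in $J$. The intercept is thus a maximum over $J$, and is continuous in $(\lambda,m)$. Put
\[
P=\frac{\ell-f_d}{\Delta},\qquad H(x)=P(x)-(1-m)\nu(x),\qquad Y(x)=\min\Bigl\{m,\ \inf_{y\ge x}H(y)\Bigr\}.
\]
We have $H\ge0$, with equality at a contact point, and $H>m$ outside $J$. So $Y$ is non-decreasing, equals $0$ below $J$ and equals $m$ above $J$. It is continuous, because for $x<x'$,
\[
Y(x')-Y(x)\le\sup_{y\in[x,x']}\bigl(H(x')-H(y)\bigr)\le\sup_{y\in[x,x']}\bigl(P(x')-P(y)\bigr).
\]
It also depends continuously on $(\lambda,m)$, uniformly in $x$, because $\min\{m,H\}$ does. Let $G=Y+(1-m)\nu$. For $m>0$, let $\xi=Y/m$, a continuous distribution on $J$.

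Since $Y\le H$, we have $G\le P$ and so $F_G\le\ell$. If $Y(x)<H(x)$, right-continuity of $H$ makes $Y$ constant on some interval $[x,x']$ with $x'>x$. The union of the non-degenerate intervals on which $Y$ is constant is $\xi$-null, as is the set of mass points of $G$. So $F_G=\ell$ holds $\xi$-almost everywhere.

The mean $\bar c(\lambda,m)$ of $\xi$ is continuous for $m>0$. Since $G=m\xi+(1-m)\nu$, Lemma \ref{l:bounds}(b) gives
\[
\bar c(\lambda_1,m)>c_0>\bar c(\lambda_2,m).
\]
The shortfall $S(\lambda,m)=\int(\ell-F_G)\,d\nu$ is continuous on the whole rectangle by dominated convergence. Moreover $S(\lambda,0)>0$, since otherwise $\nu$ would maximise $\Pi(\cdot,\nu)$ and equal $G^*$. By compactness there are $0<m_1<m_2<1-\epsilon$ such that
\[
S(\lambda,m)-\kappa\epsilon\,\chi'\Bigl(\frac m{1-\epsilon}\Bigr)
\]
is positive at $m_1$ and negative at $m_2$, for all $\lambda$. The Poincar\'e--Miranda theorem states that two continuous functions on a rectangle have a common zero if the first takes opposite signs on one pair of opposite sides and the second on the other pair. It yields $(\lambda,m)$ with $\bar c=c_0$ and $S=\kappa\epsilon\chi'(\delta)$, where $\delta=m/(1-\epsilon)$.

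Set $\mu=(1-\delta)\nu+\delta\xi$. This is a lottery, and $(1-\epsilon)\mu+\epsilon\nu=G$. For any $\hat\mu\in\Lo$ with $\hat\delta=\delta(\hat\mu,\nu)$, the objective \eqref{e:obj} is at most
\[
\ell(c_0)-(1-\hat\delta)S-\kappa\epsilon\,\chi(\hat\delta).
\]
This concave function of $\hat\delta$ is maximised at $\delta$. The lottery $\mu$ attains that maximum, because $\int F_G\,d\mu=\ell(c_0)-(1-\delta)S$ and $\delta(\mu,\nu)\le\delta$. So $\theta=(\mu,\phi^*)$ is as required.
\end{proof}

\section{Additional Results}\label{a:add}

The first result gives a condition under which status preferences without imitation are neutrally stable.

\begin{result}
If $\Delta$ is non-decreasing on $(0,\infty)$, then $\tau_0$ is uniformly neutrally stable but not evolutionarily stable.
\end{result}

\begin{proof}
In equilibrium $\mu$ maximises $\int F_G\,d\mu$. Step 2 of the proof of Proposition \ref{p:main} does not use minimality of $\delta$, so it applies with $\delta=1$ and $\xi=\mu$. The integral in \eqref{e:key} becomes $\epsilon\iint_{x>y}(\Delta(x)-\Delta(y))ee'\,d\nu\,d\nu\ge0$. The second claim follows from Proposition \ref{p:norm} and Lemma \ref{l:star}.
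\end{proof}

The second shows that Proposition \ref{p:main} cannot be obtained from a fixed continuous lottery.

\begin{result}\label{r:none}
Suppose the goods are substitutes. If $(\mu,\phi)$ is a neutrally stable strategy with $\mu$ continuous, then the poorer player leads almost surely. For some such $f$ and some $c_0$, no neutrally stable strategy has a continuous lottery.
\end{result}

\begin{proof}
Steps 1 to 4 of the proof of Proposition \ref{p:fixed} apply unchanged, and give \eqref{e:incr} with the sign of the right side reversed. Property \eqref{e:qc} is invariant under reversing the consumption axis. Step 5 applied to the reversed axis shows that the support is an interval $[\alpha,\beta]$, that $P(x)=1-\mu(x)$ on it, and that $\phi=1-\phi^*$ almost everywhere.

Now take
\[
f(c,s)=\log(1+s)-\frac1{(1+s)c^2}.
\]
It satisfies Assumptions \ref{as:1} and \ref{as:2}, and $\Delta'<0$. Let $L=\log\frac{1+\overline s}{1+\underline s}$. The line $\ell$ is non-decreasing because $\ell\ge f_0$. For $x\in[\alpha,\beta)$ and $r=1-\mu(x)$,
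\[
\log(1+\underline s)+rL-x^{-2}\le v(x,r)=\ell(x)\le\ell(\beta)=f_d(\beta)<\log(1+\underline s).
\]
Thus $x<(rL)^{-1/2}$. Under $\mu$, $r$ is uniform on $[0,1]$, so $c_0<2/\sqrt L$. For $c_0\ge2/\sqrt L$, no such strategy exists.
\end{proof}

\end{document}
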